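# Tight query bounds for classical shadows of unitary channels: observable size, input purity and many predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical shadow estimation of unitary channels (CSEU), a learner queries an unknown $U\in\mathsf U(d)$, keeps a classical record, and later predicts values $\operatorname{tr}[OU\rho U^\dagger]$ to accuracy $\varepsilon$. He, Li, Scully, Zhou and Yang found the query complexity of one prediction for observables of constant effective size, and asked how it depends on that size. We determine it, up to a constant factor, as a joint function of $d$, $\varepsilon$, the effective size $B$, the input purity $P$, the number $M$ of predictions and the failure probability $\delta\ge e^{-d}$. The answer is
$$\Theta\left(\min\left\{\frac{dP\ell}{\varepsilon^2}+\frac{d\sqrt{BP\ell}}{\varepsilon},\ \frac{d^{3/2}\sqrt{P\ell}}{\varepsilon}\right\}\right),\qquad \ell=\min\left\{\log\frac M\delta,\ dB,\ \frac dP\right\}.$$
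Parallel forward queries attain this bound, and adaptive, inverse and controlled queries cannot beat it. For general bounded observables at constant accuracy, the lower bound rises from $\Omega(d)$ to $\Omega(d^{3/2})$. At the Heisenberg limit, the overhead for $M$ predictions falls from $\log M$ to $\sqrt{\log M}$.

## 1 Introduction

An experimenter who probes a quantum evolution often does not yet know which of its properties will be needed. For states, classical shadows address this by storing measurement data from which many expectation values can be predicted later [HKP20]. The corresponding task for a unitary $U$ is CSEU [KTCT23, LLC24, LYZZ25]. Here both the input state $\rho$ and the observable $O$ are announced after access to $U$ has ended.

The best general bounds are due to He, Li, Scully, Zhou and Yang [HLS+26]. They match for a single prediction, unrestricted inputs, and observables of effective size $B=O(1)$. Three gaps remain.

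- The upper bound has a term $d\sqrt B/\varepsilon$ with no counterpart in the lower bound. The two differ by up to $\sqrt d$, and [HLS+26, Section 5] poses this as an open problem.
- Many predictions are handled by repetition, at a multiplicative cost $\log(M/\delta)$.
- For mixed inputs there are refined upper bounds, but no matching general lower bound.

We close all three gaps. The upper bound uses a covariant measurement whose error is strongly log-concave outside a rare event, so that each prediction has Gaussian tails. The lower bound first shows that a query reveals only $O(1)$ bits about a suitable log-concave family of unitaries. It then bounds how useful those bits can be for requests that arrive later.

As applications, we extend the range of precision in which Pauli transfer matrices and general Hamiltonians can be learned near-optimally.

## 2 The query complexity of CSEU

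Logarithms are natural, $\|\cdot\|$ is the operator norm, and $O_0=O-\operatorname{tr}(O)I/d$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Problem 2.1 (CSEU).** Let $d\ge2$, $1\le B\le d$, $2/d\le P\le1$, $M\ge1$ and $e^{-d}\le\delta\le1/3$. A *request* is a state $\rho$ together with a Hermitian $O$ such that
$$\operatorname{tr}\rho^2\le P,\qquad \|O\|\le1,\qquad \operatorname{tr}O_0^2\le B .$$
A protocol makes at most $K$ queries to an unknown $U\in\mathsf U(d)$ and stores a classical string, the *shadow*. It then receives $M$ requests $(\rho_j,O_j)$ and outputs numbers $y_j$. For every $U$ and every list of requests, we require
$$\Pr\Big[\max_{j\le M}\big|y_j-\operatorname{tr}[O_jU\rho_jU^\dagger]\big|\le\varepsilon\Big]\ge1-\delta .$$

**Remark 2.2.** The main problem of [HLS+26] is the case $P=M=1$, $\delta=1/3$. Their normalization $\|O\|=1$ is equivalent to ours, because one can add a multiple of $I$ to $O$. If $\varepsilon\ge\sqrt{BP}$, the answer $\operatorname{tr}(O)/d$ is always correct, and if $\varepsilon\ge1$, so is the answer $0$. We therefore assume $\varepsilon\le\min\{1,\sqrt{BP}\}$.

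The first protocols for CSEU used $O(d^2B/\varepsilon^2)$ queries [KTCT23, LLC24]. Li, Yi, Zhou and Zhu reduced this to $O(d/\varepsilon^2+d\sqrt B/\varepsilon)$ [LYZZ25]. The bound $O(d^{3/2}/\varepsilon)$ and the best previous lower bound are from [HLS+26]. Full tomography answers all requests at once with $\Theta(d^2/\varepsilon)$ queries [HKOT23]. He, Li and Yang recently attained that rate in parallel [HLY26], and Scully and Zhou came within a factor $\log d$ of it [SZ26].

For copies of a pure *state*, the dependence on $B$, $M$ and $\delta$ is known. Building on [GPS24], Pelecanos, Spilecki, Tang and Wright proved the upper bound [PSTW26], and Svetlichnyy proved the lower bound [Sve26]. That lower bound concerns copies rather than coherent queries, and it lacks the factor $d$ needed here.

| | Upper bound | Lower bound |
|---|---|---|
| Prior work, $M=1$ | $K_1=\min\{\frac d{\varepsilon^2}+\frac{d\sqrt B}\varepsilon,\frac{d^{3/2}}\varepsilon\}$ | $\min\{\frac d{\varepsilon^2},\frac{d^{3/2}}\varepsilon\}$ |
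| Prior work, any $M$ | $\min\{K_1\log 3M,\frac{d^2}\varepsilon\}$ | as for $M=1$; $\frac{d^2}\varepsilon$ if $M\ge e^{Cd}$ |
| **This work** | $\min\{\frac{d\ell}{\varepsilon^2}+\frac{d\sqrt{B\ell}}\varepsilon,\frac{d^{3/2}\sqrt\ell}\varepsilon\}$ | matching |

*Table 1. Query bounds up to constants, for $P=1$ and $\delta=1/3$, where $\ell=\min\{\log 3M,d\}$. Prior bounds are from [HLS+26, HKOT23].*

To state the results in general, put
$$R=\min\{B,1/P\},\qquad \ell=\min\{\log(M/\delta),dR\},\qquad \Lambda=\frac{P\ell}{\varepsilon^2},\qquad K_\star=d\sqrt{\Lambda\min\{B+\Lambda,d\}} .$$
Up to a constant factor, $K_\star$ is the expression in the abstract.

**Theorem 2.3 (Upper bound).** *Problem 2.1 can be solved with $O(K_\star)$ parallel, non-adaptive queries to $U$. The shadow is a single $d\times d$ matrix.*

**Theorem 2.4 (Lower bound).** *There is a universal $c_0>0$ such that, for $\varepsilon\le c_0\min\{1,\sqrt{BP}\}$, every protocol for Problem 2.1 makes $\Omega(K_\star)$ queries. This holds for adaptive protocols with access to $U$, $U^\dagger$, $U^T$, $\overline U$ and their controlled versions.*

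In particular, the problem of [HLS+26] has complexity $\Theta(K_1)$ for every $1\le B\le d$ and $\varepsilon\le c_0$. This answers their question.

## 3 Applications

Throughout this section $d=2^n$.

### 3.1 Learning Pauli transfer matrices

**Corollary 3.1.** *For every $0<\varepsilon<1$, all Pauli transfer matrix entries $d^{-1}\operatorname{tr}[\sigma U\sigma'U^\dagger]$ can be estimated to accuracy $\varepsilon$, with probability $2/3$, from $O(d\sqrt{\log d}/\varepsilon)$ parallel queries.*

*Proof.* Entries involving the identity are known. For the others, use the requests $((I+\sigma')/d,\sigma)$ in Theorem 2.3, with $B=d$, $P=2/d$ and $M\le d^4$. ∎

In [HLS+26, Theorem 3.2] the rate $\widetilde O(d/\varepsilon)$ requires $\varepsilon\le d^{-3/2}$. Corollary 3.1 matches their lower bound $\widetilde\Omega(d/\varepsilon)$ on its whole range $\varepsilon<c/d$.

### 3.2 Learning general Hamiltonians

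**Corollary 3.2.** *For every $0<\varepsilon<1$, all Pauli coefficients of a traceless Hamiltonian $H$ of known norm can be estimated to accuracy $\varepsilon\|H\|$, with probability $2/3$, in total forward evolution time $\widetilde O(d/(\varepsilon\|H\|))$.*

*Proof.* By [HLS+26, Appendix D.1], it suffices to solve $O(\log(2/\varepsilon))$ instances of CSEU for unitaries $e^{-iHt}$ with $t\le1/\|H\|$. Each has $B=d$, $P=2/d$, $M<d^2$ and accuracy $\Omega(\varepsilon/\log^3(2/\varepsilon))$. Apply Theorem 2.3 to each, and amplify by medians. ∎

Again the earlier bound reached this rate only for $\varepsilon\le d^{-3/2}$, while the lower bound of [HLS+26, Theorem 3.1] holds for all $\varepsilon<1/(4d)$.

## 4 Technical overview

### 4.1 Establishing the upper bound

**Moderate precision ($\Lambda<d$).** We apply Hayashi's measurement [Hay98] to a Poisson number of Choi states. By its known relation to heterodyne detection, the outcome is $U$ plus Gaussian noise, up to a phase. A quadratic estimator then suffices once the large eigenvalues of $\rho$ are truncated. This part stays close to the quadratic estimators of [GPS24, LYZZ25, HLS+26] and the concentration bounds of [PSTW26].

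**High precision ($\Lambda\ge d$).** Like [HLS+26], we work in the covariant framework of [BCD+10]. Like [HLY26, SZ26], we study the eigenphases of the error $W$. Our probe gives $W$ the amplitude
$$\det(I+W+\dots+W^{k-1})^{15d}.$$
The exponent $15d$ overcomes eigenvalue repulsion, so all eigenphases are $O(1/k)$ with high probability. On that event it also makes $\log W$ strongly log-concave, with parameter of order $dk^2$. Predictions are $O(\sqrt P)$-Lipschitz in $\log W$, which gives the factor $\sqrt{P\ell}$.

### 4.2 Establishing the lower bound

As in [HLS+26], the hard unitary is a direct sum of independent blocks of size $\Theta(D)$, and we use the polynomial method [BBC+01]. The term $d\sqrt B/\varepsilon$ arises when there are far fewer queries than unknown parameters. The blocks then cannot be decoded, and counting monomials loses a logarithm. We proceed in three steps.

1. We draw the blocks from a log-concave distribution. A dimension-free moment inequality for polynomials limits the information in the shadow to $O(1)$ bits per query.
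2. We hide one request correlated with a block among many uncorrelated ones. An accurate shadow must locate it. Hidden-location arguments of this kind, and moment bounds on posteriors, were used for states in [Sve26].
3. We bound the information available about the location. For the term involving $B$, we use one observable, a Wishart matrix with a planted part, and many input subspaces. The information about the location is then at most *quadratic* in the information per column.

The quadratic gain comes from hypercontractivity, as in the one-way communication bounds of [GKK+08, KR11]. To treat all ranks and list lengths together, we also need a second-moment estimate for the information in a random column. We prove it with Föllmer's drift, adapting Lehec's proof of the Brascamp–Lieb inequality [Leh13].

## 5 Discussion and outlook

**Very small failure probability.** We have not treated $\delta<e^{-d}$. The rare event discarded in Lemma B.2 matters in that range, and Theorem 2.3 makes no claim there.

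**Computational efficiency.** Our bounds count queries. We have not optimized the circuits that prepare the probe and perform the covariant measurement.

## References

[BBC+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48, 2001.

[BCD+10] A. Bisio, G. Chiribella, G. M. D'Ariano, S. Facchini, P. Perinotti. Optimal quantum learning of a unitary transformation. *Phys. Rev. A* 81, 032324, 2010.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[Dav57] C. Davis. All convex invariant functions of Hermitian matrices. *Arch. Math.* 8, 1957.

[GKK+08] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* 38, 2008.

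[GPS24] D. Grier, H. Pashayan, L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* 8, 1373, 2024.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 1998.

[HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 2020.

[HLS+26] E. He, Z. Li, N. Scully, S. Zhou, Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638 (revised version).

[HLY26] E. He, Z. Li, Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.

[KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

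[KTCT23] J. Kunjummen, M. C. Tran, D. Carney, J. M. Taylor. Shadow process tomography of quantum channels. *Phys. Rev. A* 107, 042403, 2023.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[LLC24] R. Levy, D. Luo, B. K. Clark. Classical shadows for quantum process tomography on near-term quantum computers. *Phys. Rev. Research* 6, 013029, 2024.

[LYZZ25] Z. Li, C. Yi, Y. Zhou, H. Zhu. Nearly query-optimal classical shadow estimation of unitary channels. *PRX Quantum* 6, 030366, 2025.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[MT10] M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory* 56, 2010.

[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

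[Sve26] P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

[SZ26] N. Scully, S. Zhou. Near-optimal parallel unitary process tomography in diamond distance. arXiv:2609.36127.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Preliminaries

We write $\gamma$ for the standard Gaussian measure on a real vector or matrix space. A *density* is a probability density with respect to $\gamma$, unless another measure is named. Put $\log_+=\max\{\log,0\}$ and $T_\xi h(x)=\mathbb E_{g\sim\gamma}\,h(\xi x+\sqrt{1-\xi^2}\,g)$.

We use the chain rule, data processing and Fano's inequality freely. We also use $I(J:Z)\le\mathbb E_J\,\mathrm{KL}(\mathrm{law}(Z|J)\,\|\,\nu)$, which holds for any probability measure $\nu$.

**Fact A.1** (Bourgain's inequality; see [CW01, Theorem 7]). If $\mu$ is a log-concave probability measure on $\mathbb R^n$ and $p$ is a polynomial of degree at most $t$, then $\|p\|_{L^2(\mu)}\le C^t\|p\|_{L^1(\mu)}$.

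**Fact A.2** ([BGL14, MT10]).

(a) For $0\le t\le1$, $\|T_{\sqrt t}\,h\|_{L^2(\gamma)}\le\|h\|_{L^{1+t}(\gamma)}$.

(b) If $g\sim\gamma$ is independent of $x$, then $\mathrm{KL}(\tau x+\sqrt{1-\tau^2}\,g\,\|\,\gamma)\le\tau^2\,\mathrm{KL}(x\,\|\,\gamma)$.

(c) If $\mu$ is a product of $n$ probability measures and $A$ is a uniform $r$-subset of $[n]$, then the marginals of any $\nu$ satisfy $\mathbb E_A\mathrm{KL}(\nu_A\|\mu_A)\le\frac rn\mathrm{KL}(\nu\|\mu)$.

**Fact A.3** ([BGL14, Mec19, Ver12]).

(a) Suppose $x$ has Lebesgue density proportional to $e^{-\kappa\|x\|_2^2/2-V(x)}$, with $V$ convex and possibly $+\infty$. We call this *$\kappa$-strongly log-concave*. Every $1$-Lipschitz $\phi$ then satisfies $\Pr[|\phi-\mathbb E\phi|>t]\le2e^{-\kappa t^2/2}$.

(b) For $D\ge3$, a function $\phi$ on $\mathsf{SO}(D)$ that is $1$-Lipschitz in Frobenius norm satisfies $\Pr[\phi>\mathbb E\phi+t]\le e^{-cDt^2}$ under Haar measure.

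(c) For independent standard Gaussians $g_i$ and $t\ge1$, we have $|\sum_ia_i(g_i^2-1)|\le C(\|a\|_2\sqrt t+\|a\|_\infty t)$ with probability at least $1-e^{-t}$.

(d) For $n\ge D$, all singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt D+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

**Fact A.4** ([Dav57]). A symmetric convex function of the eigenvalues of a Hermitian matrix is a convex function of the matrix.

## B Proof of Theorem 2.3

Note that $PR=\min\{1,BP\}\ge\varepsilon^2$ and $\ell\ge1$. Hence $B\Lambda\ge1$, and $\ell=dR$ implies $\Lambda\ge d$. We allow continuous measurement outcomes. To obtain a finite string, run the protocol at accuracy $\varepsilon/2$ and round the outcome.

### B.1 Moderate precision: $\Lambda<d$

Here $\ell=\log(M/\delta)$ and $K_\star=\Theta(d\Lambda+d\sqrt{B\Lambda})$. Set $\lambda=C_1d(\Lambda+\sqrt{B\Lambda})$ for a large constant $C_1$.

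Draw $s\sim\mathrm{Poisson}(\lambda)$ and prepare $s$ copies of the Choi state $\psi=|U\rangle\!\rangle/\sqrt d$. Measure the symmetric subspace with the POVM $\{|y\rangle\langle y|^{\otimes s}\gamma_{\mathbb C}(dy)/s!\}$, where $\gamma_{\mathbb C}$ is the standard complex Gaussian measure on $\mathbb C^{d^2}$. Aborting when $s>3\lambda$ caps the query count and adds failure probability at most $e^{-\lambda}\le\delta/2$. It remains to analyze the protocol without the cap.

With respect to $\gamma_{\mathbb C}$, the outcome has density
$$e^{-\lambda}\sum_{s\ge0}\frac{\lambda^s|\langle y|\psi\rangle|^{2s}}{(s!)^2}=\mathbb E_\varphi\exp\big(2\sqrt\lambda\operatorname{Re}(e^{i\varphi}\langle y|\psi\rangle)-\lambda\big),$$
where $\varphi$ is a uniform phase. This is a mixture of shifted Gaussians. Reshaping $\sqrt{d/\lambda}\,y$ into a matrix therefore gives $Y=e^{i\varphi}(U+\varsigma G)$, where $\varsigma^2=d/\lambda$ and $G$ has independent standard complex Gaussian entries.

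Given a request, let $\rho'$ be $\rho$ with each eigenvalue capped at $P/\varepsilon$. Output
$$\operatorname{tr}(O)/d+\operatorname{tr}[O_0Y\rho'Y^\dagger].$$
The error has three parts.

- Since $(x-a)_+\le x^2/(4a)$, we have $\|\rho-\rho'\|_1\le\varepsilon/4$. As $\|O_0\|\le2$, the truncation costs at most $\varepsilon/2$.
- The term $2\varsigma\operatorname{Re}\operatorname{tr}[O_0G\rho'U^\dagger]$ is a centered Gaussian of variance at most $8\varsigma^2P$.
- The term $\varsigma^2\operatorname{tr}[O_0G\rho'G^\dagger]$ has the law of $\varsigma^2\sum_{i,j}o_ip_j(|G_{ij}|^2-1)$, where $o_i,p_j$ are the eigenvalues of $O_0,\rho'$ and we used $\sum_i o_i=0$. The coefficients $o_ip_j$ have Euclidean norm at most $\sqrt{BP}$ and absolute value at most $2P/\varepsilon$.

By Fact A.3(c), with probability at least $1-e^{-2\ell}$ the last two parts total at most
$$C\varepsilon\big(\varsigma\sqrt\Lambda+\varsigma^2\sqrt{B\Lambda}+\varsigma^2\Lambda\big).$$
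This is at most $\varepsilon/2$ for large $C_1$. Finally, $Me^{-2\ell}\le\delta/2$.

### B.2 High precision: $\Lambda\ge d$

**Lemma B.1.** *Let $p(W)$ be a symmetric polynomial of degree at most $K$ in the eigenvalues of $W\in\mathsf U(d)$, with $\int|p|^2dW=1$. There is a protocol with at most $K$ parallel queries whose output is distributed, up to a global phase, as $UW^\dagger$ with $W\sim|p|^2dW$.*

*Proof.* Expand in Schur polynomials: $p=\sum_{s\le K}p_s$, where $p_s=\sum_{\lambda\vdash s}c_\lambda\chi_\lambda$. Choose $s$ with probability $\|p_s\|_2^2$. As in [BCD+10], apply $U^{\otimes s}$ to one half of the probe
$$\|p_s\|_2^{-1}\bigoplus_{\lambda\vdash s}c_\lambda d_\lambda^{-1/2}|I_\lambda\rangle\!\rangle ,$$
where $d_\lambda$ is the dimension of the irreducible representation and the multiplicity registers are in fixed states.

By Schur orthogonality, the vectors $\bigoplus_\lambda\sqrt{d_\lambda}\,|\widehat U_\lambda\rangle\!\rangle$ form a POVM with respect to Haar measure. Its outcome $\widehat U$ has Haar density
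$$\sum_s|p_s(\widehat U^\dagger U)|^2=\mathbb E_\varphi\,|p(e^{i\varphi}\widehat U^\dagger U)|^2 .\qquad∎$$

Take $k=\lceil40\sqrt{\Lambda/d}\,\rceil\ge40$ and $p(W)\propto\det(I+W+\dots+W^{k-1})^{15d}$. The degree is less than $15d^2k=O(K_\star)$. Write $W=e^{iH}$, where $H$ has eigenvalues $\theta_j\in(-\pi,\pi]$, and let $\mathcal G$ be the event $\|H\|\le5/k$.

**Lemma B.2.** *We have $\Pr[\mathcal G]\ge1-e^{-3d}$. Conditioned on $\mathcal G$, the matrix $H$ is $2dk^2$-strongly log-concave in the Frobenius norm.*

*Proof.* By Weyl's integration formula, the eigenphases have Lebesgue density proportional to
$$\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^2\prod_jF(\theta_j)^{30d},\qquad F(\theta)=\frac{\sin(k\theta/2)}{k\sin(\theta/2)} .$$

*The probability of $\mathcal G$.* Given $\theta_2,\dots,\theta_d$, the Lebesgue density of $\theta_1$ is proportional to $q(\theta)=F(\theta)^{30d}\prod_{j\ge2}|e^{i\theta}-e^{i\theta_j}|^2$. Fix $\theta$ with $u=k|\theta|\ge5$, and let $t$ be uniform on $[-1/k,1/k]$.

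The circular distance $\Delta$ from $t$ to $\theta_j$ satisfies $\Pr[k\Delta\le v]\le v$. Also $|e^{it}-e^{i\theta_j}|\ge2\Delta/\pi$ and $|e^{i\theta}-e^{it}|\le2|\theta|$. Therefore
$$\mathbb E_t\log\frac{|e^{i\theta}-e^{i\theta_j}|}{|e^{it}-e^{i\theta_j}|}\le\int_0^1\log\Big(1+\frac{\pi u}v\Big)dv\le\log\big(e(1+\pi)u\big)\le\log(12u).$$
Moreover $F(t)\ge23/24$ and $|F(\theta)|\le\pi/u$. Jensen's inequality now gives
$$q(\theta)\le(12u)^{2d}(3.3/u)^{30d}\,\mathbb E_tq(t).$$
Since $\int q\ge\frac2k\mathbb E_tq(t)$,
$$\Pr[|\theta_1|>5/k]\le\int_5^\infty(12u)^{2d}(3.3/u)^{30d}du=\frac{5\,(3600\cdot0.66^{30})^d}{28d-1}\le e^{-4d}.$$
A union bound over the $d$ eigenphases proves the first claim.

*Log-concavity.* Lebesgue measure on Hermitian matrices has eigenvalue weight $\prod_{i<j}(\theta_i-\theta_j)^2$. On the convex set $\mathcal G$, the Lebesgue density of $H$ is therefore proportional to
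$$\prod_{i<j}\operatorname{sinc}^2\frac{\theta_i-\theta_j}2\ \prod_jF(\theta_j)^{30d},\qquad \operatorname{sinc}x=\frac{\sin x}x .$$
The function $\eta(x)=(-\log\operatorname{sinc})''(x)=\sum_{j\ne0}(x-j\pi)^{-2}$ is even and convex on $(-\pi,\pi)$, with $\eta(0)=1/3$. So the first product is log-concave. For $|\theta|\le5/k$,
$$(-\log F)''(\theta)=\tfrac{k^2}4\eta(k\theta/2)-\tfrac14\eta(\theta/2)\ge\tfrac{k^2-1}{12}.$$
As $30d(k^2-1)/12\ge2dk^2$, the negative log-density minus $dk^2\sum_j\theta_j^2$ is symmetric and convex. Apply Fact A.4. ∎

The law of $W$ given $\mathcal G$ is invariant under conjugation. Hence $\mathbb E[W^\dagger\rho W\mid\mathcal G]=\mathsf p\rho+(1-\mathsf p)I/d$, where
$$\mathsf p=\frac{\mathbb E[|\operatorname{tr}W|^2\mid\mathcal G]-1}{d^2-1}\ge\frac{d^2\cos^2(5/k)-1}{d^2-1}\ge\frac12 .$$
This number depends only on $d$ and $k$. We output
$$\operatorname{tr}(O)/d+\mathsf p^{-1}\operatorname{tr}[O_0\widehat U\rho\widehat U^\dagger].$$
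With $\phi(H)=\operatorname{tr}[O_0Ue^{-iH}\rho e^{iH}U^\dagger]$, the error is at most $2|\phi(H)-\mathbb E[\phi\mid\mathcal G]|$.

Differences of values of $\phi$ are unchanged if $O_0$ is replaced by $O$. The map $H\mapsto e^{iH}$ is $1$-Lipschitz in both the Frobenius and the operator norm. Hölder's inequality thus gives
$$|\phi(H)-\phi(H')|\le2\min\big\{\sqrt P\,\|H-H'\|_F,\ \sqrt{PR}\,\|H-H'\|\big\}.$$

If $\ell=dR$, the second bound shows that on $\mathcal G$ every request has error at most $40\sqrt{PR}/k\le\varepsilon$.

If $\ell=\log(M/\delta)$, use the first bound and Fact A.3(a). Given $\mathcal G$, one request fails with probability at most $2\exp(-dk^2\varepsilon^2/(16P))\le2e^{-100\ell}$.

In either case the total failure probability is at most $e^{-3d}+\delta/2\le\delta$. This proves Theorem 2.3. ∎

## C Proof of Theorem 2.4

The constant $c_0$ is chosen last, after all other constants. Until the final paragraph we assume $d\ge d_0$ for a large constant $d_0$.

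### C.1 Normalizing the protocol

Put
$$N=\max\{1000,\lfloor e^{\ell/2304}\rfloor\},\qquad L=\log N,\qquad \Gamma=PL/\varepsilon^2 .$$
The hypothesis on $\varepsilon$ reads $\varepsilon^2\le c_0^2PR$. Hence
$$\Gamma\ge c\Lambda,\qquad L\le dR/2304,\qquad L/\Gamma\le c_0^2R,\qquad B\Gamma\ge c_0^{-2}.\tag{1}$$
It suffices to prove $K\ge c\,d\sqrt{\Gamma\min\{B+\Gamma,d\}}$.

Repeat the protocol $241$ times and take coordinatewise medians. A list of $M$ requests then fails with probability at most $(4\delta(1-\delta))^{120}\le\delta^{12}$. A list of $N$ requests splits into at most $1001/\delta$ lists of length at most $M$, and $1001\delta^{11}<0.01$. So, at a constant-factor cost, we may assume that the protocol answers $N$ requests with failure probability at most $0.01$.

Next let $\sigma$ be a normalized projector of rank $r\le2/P$, and put $w=\sqrt{rP/2}$. The state $w\sigma+(1-w)I/d$ has purity at most $w^2/r+1/d\le P$. By requesting it, we can predict $\operatorname{tr}[OU\sigma U^\dagger]$ to accuracy
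$$\varepsilon_r=\varepsilon/w=\sqrt{2L/(r\Gamma)} .\tag{2}$$

### C.2 The hard family and the information in a shadow

Fix an integer $D\le d/3$ and $0<\alpha\le1/2$. Let $\mu$ be $\gamma$ on $\mathbb R^{D\times D}$ conditioned on $\|X\|\le4\sqrt D$. This event is convex and has probability at least $1/2$. So $\mu$ is log-concave and $\mu\le2\gamma$. On $\mathbb C^D\oplus\mathbb C^D\oplus\mathbb C^D$ define
$$H_X=\frac{\alpha}{4\sqrt D}\begin{pmatrix}0&X^T&0\\X&0&0\\0&0&0\end{pmatrix},\qquad U_X=\sqrt{I-H_X^2}+iH_X .$$
The unitary $U_X$ fixes the third summand, and its $(2,1)$ block is $i\alpha X/(4\sqrt D)$.

Let $m=\lfloor d/(3D)\rfloor\ge d/(6D)$. The hard instance is $U=U_{X_1}\oplus\dots\oplus U_{X_m}\oplus I$, with $\mathbf X=(X_1,\dots,X_m)\sim\mu^{\otimes m}$.

**Definition C.1.** A *game* is a randomized map from $X\in\mathbb R^{D\times D}$ to a pair $(Z,J)$, where $J$ is uniform on $[N]$ for every $X$. We call $Z$ the *view*. The protocol *wins* the game if the following holds for each block $b$: when $(Z,J)$ is generated from $X_b$ with fresh randomness, $J$ can be recovered from $Z$ and the shadow with probability at least $0.9$.

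Our decoders form their requests from $Z$ alone. Given $\mathbf X$, these requests are independent of the shadow, so the accuracy guarantee applies to them.

**Lemma C.2.** *If a $K$-query protocol wins a game, there is a density $f\le e^Q$ on $\mathbb R^{D\times D}$, with $Q=C(1+\alpha KD/d)$, such that $I(J:Z)\ge L/2$ when $X\sim f\gamma$.*

*Proof.* *Polynomial approximation.* We have $U^T=U$ and $\overline U=U^\dagger$. Every allowed query is thus a direct sum of copies of $I$, $U$ and $U^\dagger$. The Taylor coefficients $a_j$ of $\sqrt{1-x^2}\pm ix$ satisfy
$$\sum_j|a_j|y^j=2-\sqrt{1-y^2}+y\le1+2y\qquad(0\le y\le1).$$
A query therefore expands as $\sum_jA_j(\mathbf X)$, with $A_j$ homogeneous of degree $j$ and $\sum_j2^j\|A_j\|\le1+4\alpha$ on the support of $\mu^{\otimes m}$.

Purify the protocol and defer its measurements. Its final state expands likewise as $\Psi=\sum_j\Psi_j$, with $\sum_j2^j\|\Psi_j\|\le e^{4\alpha K}$. The truncation $\widetilde\Psi$ at degree $t=\lceil6\alpha K\rceil+10$ satisfies $\|\Psi-\widetilde\Psi\|\le2^{-10}$.

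Let $\{E_s\}$ be the projective measurement that produces the shadow $S$. Replace the joint law of $(\mathbf X,S)$ by the normalization of $\|E_s\widetilde\Psi(\mathbf X)\|^2\mu^{\otimes m}(d\mathbf X)$. This changes the probability of any event by at most $0.004$.

*Information per block.* Under the new law, the posterior given $S=s$ has a density $h_s$ with respect to $\mu^{\otimes m}$ that is a nonnegative polynomial of degree at most $2t$. Jensen's inequality and Fact A.1 give
$$\int h_s\log h_s\,d\mu^{\otimes m}\le\log\int h_s^2\,d\mu^{\otimes m}\le Ct .$$
Let $h_{s,b}$ be the marginal of $h_s$ on block $b$, and choose $b$ uniformly. By Fact A.2(c) and $x\log x\ge-1$,
$$\mathbb E\log_+h_{S,b}(X_b)\le Ct/m+1=:Q_0/10 .$$

*Conditioning.* By Markov's inequality, with probability at least $0.9-0.004-0.1>3/4$ the decoder is correct and $h_{S,b}(X_b)\le e^{Q_0}$. Fix $(s,b)$ for which this holds with conditional probability at least $3/4$.

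Let $f\gamma$ be the law of $X_b$ given $S=s$ and $h_{s,b}(X_b)\le e^{Q_0}$. Then $f\le\frac83e^{Q_0}$, which is the required bound. For $X\sim f\gamma$, the decoder with $s$ fixed recovers $J$ from $Z$ with probability at least $3/4$. Fano's inequality gives $I(J:Z)\ge\frac34L-\log2\ge L/2$. ∎

### C.3 The linear game

**Proposition C.3.** *There is a constant $D_0$ with the following property. Suppose that $D_0\le D\le d/3$, that $\alpha:=71\sqrt{D/\Gamma}\le1/2$, and that some integer $r$ satisfies $144L/D\le r\le\min\{D,2R\}$. Then $K\ge c\,d\sqrt{D\Gamma}$.*

*Proof.* Put $\tau=12\sqrt{L/(rD)}\le1$. Let $V\in\mathbb R^{D\times r}$ select a uniformly random set of $r$ columns, and write $x=XV$. Draw independent standard Gaussian matrices $G_1,\dots,G_N\in\mathbb R^{D\times r}$. Set
$$W_J=\tau x+\sqrt{1-\tau^2}\,G_J,\qquad W_j=G_j\quad(j\ne J).$$
The view is $Z=(V,W_1,\dots,W_N)$.

*The protocol wins.* For each $j$ with $\|W_j\|\le8\sqrt D$, the decoder uses the following state and observable on block $b$:
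$$\sigma=\frac1{2r}\begin{pmatrix}V\\0\\V\end{pmatrix}\begin{pmatrix}V\\0\\V\end{pmatrix}^{T},\qquad O_j=\frac i{16\sqrt D}\begin{pmatrix}0&0&0\\0&0&W_jV^T\\0&-VW_j^T&0\end{pmatrix}.$$
It returns the index with the largest estimate. We have $\|O_j\|\le1$, $\operatorname{tr}O_j^2\le r/2\le B$ and $r\le2/P$, so (2) applies. Direct multiplication gives
$$\operatorname{tr}[O_jU\sigma U^\dagger]=\frac{\alpha}{64rD}\langle W_j,x\rangle .$$

For large $D_0$, the following hold together with probability at least $0.95$:

- $\|x\|_F^2\ge rD/2$;
- $\|G_J\|\le4\sqrt D$, so that $\|W_J\|\le8\sqrt D$;
- $|\langle G_j,x\rangle|\le2\sqrt L\,\|x\|_F$ for all $j$, which fails with probability at most $2/N$.

Then, for $j\ne J$,
$$\langle W_J,x\rangle-\langle W_j,x\rangle\ge\tau\|x\|_F^2-4\sqrt L\,\|x\|_F\ge\tau rD/4 .$$
The planted expectation exceeds all the others by at least $\alpha\tau/256$. Since $2\varepsilon_r<\alpha\tau/300$ by (2), the protocol wins.

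*Information bound.* Let $X\sim f\gamma$ with $f\le e^Q$. By Fact A.2(b) and (c),
$$I(J:Z)\le\mathbb E_V\mathrm{KL}(W_J\|\gamma)\le\tau^2\,\mathbb E_V\mathrm{KL}(XV\|\gamma)\le\tau^2\frac rDQ=\frac{144LQ}{D^2}.$$
Lemma C.2 forces $Q\ge D^2/288$. For large $D_0$ this gives $K\ge c\,dD/\alpha$, as claimed. ∎

### C.4 The quadratic game

Take $\alpha=1/2$ and positive integers $r,n$. Draw independent uniformly random rank-$r$ projectors $\Pi_1,\dots,\Pi_N$ on $\mathbb R^D$, and a standard Gaussian $G\in\mathbb R^{D\times n}$. The view is
$$Z=(\Pi_1,\dots,\Pi_N,Y),\qquad Y=X\Pi_JX^T+GG^T .$$

**Lemma C.4.** *There is a constant $0<a\le1/3$ such that the protocol wins this game whenever*
$$D\le\min\{B,d/3,n\},\qquad r\le\min\{aD,2/P\},\qquad nL\le arD^2,\qquad \varepsilon_r\le a\sqrt{D/n}.\tag{3}$$

*Proof.* The conditions imply $D\ge1/a$ and $L\le arD$. By Fact A.3(d), $\|GG^T-nI\|\le8\sqrt{nD}$ except with probability $2e^{-D/2}$. Since $\|X\|^2\le16D$, the matrix
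$$O=\frac{Y-nI}{24\sqrt{nD}}$$
then has $\|O\|\le1$ and $\operatorname{tr}O^2\le D\le B$.

The decoder places $O$ on the second summand of block $b$ and $\sigma_j=\Pi_j/r$ on the first. It returns the index with the largest estimate. With $A=X^TX$,
$$\operatorname{tr}[OU\sigma_jU^\dagger]=\frac{s_j+e_j}{1536\,rD\sqrt{nD}},$$
where
$$s_j=\|\Pi_jA\Pi_J\|_F^2,\qquad e_j=\operatorname{tr}[(GG^T-nI)X\Pi_jX^T].$$
We bound these terms for small $a$.

*The planted index.* Except with probability $Ce^{-cD}$, we have $\|X\Pi_J\|_F^2\ge rD/2$. Then $s_J\ge(\operatorname{tr}\Pi_JA)^2/r\ge rD^2/4$.

*The other indices.* Fix $X$ and $\Pi_J$. For $j\ne J$,
$$\mathbb Es_j=\tfrac rD\|A\Pi_J\|_F^2\le256r^2D .$$
Also $\sqrt{s_j}$ is a $16D$-Lipschitz function of the rotation that defines $\Pi_j$. By Fact A.3(b), except with probability $e^{-2L}$,
$$s_j\le C(r^2D+LD)\le rD^2/16 .$$

*The noise.* The matrix $X\Pi_jX^T$ is independent of $G$, and has rank at most $r$ and norm at most $16D$. By Fact A.3(c), except with probability $e^{-2L}$,
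$$|e_j|\le C(D\sqrt{rnL}+DL)\le rD^2/32 .$$

All these bounds hold together with probability at least $0.95$. The planted expectation then exceeds the others by at least $\sqrt{D/n}/12288$. For small $a$ this is more than $2\varepsilon_r$. ∎

### C.5 Information in the quadratic game

For a density $h$ on $\mathbb R^D$, put
$$\Phi(h)=\int h\,(1+\log_+h)^2\,d\gamma .$$
Let $\nu_h$ be the law of $xx^T+GG^T$, where $x\sim h\gamma$ is independent of the standard Gaussian $G\in\mathbb R^{D\times n}$.

**Lemma C.5.** $\mathrm{KL}(\nu_h\|\nu_1)\le C\,\Phi(h)/n$.

*Proof.* First suppose that $h\le e^q$ with $q\ge1$. Multiply $[x,G]$ on the right by an independent Haar orthogonal matrix, and call the result $W$. Then $WW^T\sim\nu_h$. The density of $W$ is $F(W)=\mathbb E_\omega h(W\omega)$, where $\omega$ is a uniform unit vector in $\mathbb R^{n+1}$.

Let $w_j$ be the squared norm of the degree-$j$ Hermite part of $h$, so that $w_0=1$. Let $\xi=\langle\omega,\omega'\rangle$ for an independent copy $\omega'$. Under $\gamma$, the vectors $W\omega$ and $W\omega'$ are $\xi$-correlated standard Gaussians. As $\xi$ is symmetric,
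$$\int F^2d\gamma=\mathbb E\sum_jw_j\xi^j=1+\mathbb E\,\Sigma(|\xi|),\qquad \Sigma(t)=\sum_{j\ge1}w_{2j}t^{2j}.$$
By Fact A.2(a), $\sum_jw_jt^j\le\|h\|_{1+t}^2\le e^{2qt}$ for $0\le t\le1$. We use this in two ranges.

- For $t\le1/q$, we have $\Sigma(t)\le(qt)^2\Sigma(1/q)\le8q^2t^2$.
- For $t\ge1/q$, we have $1+\Sigma(t)\le e^{2qt}\le e^{4qt}/2$.

In both ranges $1+\Sigma(t)\le\cosh(4qt)$. Since $\mathbb E\xi^{2j}\le(2j-1)!!/(n+1)^j$, data processing gives
$$\mathrm{KL}(\nu_h\|\nu_1)\le\log\int F^2d\gamma\le\log\mathbb E\cosh(4q\xi)\le8q^2/n .$$

For general $h$, split $h\gamma$ according to the value of $j=\lceil\log_+h\rceil$. If part $j$ has mass $p_j>0$, its normalized density is at most $e^j/p_j$. By convexity,
$$\mathrm{KL}(\nu_h\|\nu_1)\le\frac8n\sum_jp_j\big(1+j+\log(1/p_j)\big)^2 .$$
Treating $p_j\ge e^{-j}$ and $p_j<e^{-j}$ separately shows that $p_j\log^2(1/p_j)\le p_jj^2+Ce^{-j/2}$. The sum is therefore at most $C\Phi(h)$. ∎

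**Lemma C.6.** *Let $X\in\mathbb R^{D\times D'}$ have density $f\le e^Q$. For a unit vector $u$, let $f_u$ be the density of $Xu$. For uniformly random $u$,*
$$\mathbb E_u\Phi(f_u)\le C(1+Q/D')^2 .$$

*Proof.* Replacing $f$ by $(1-\eta)T_{1-\eta}f+\eta$ preserves the upper bound and acts in the same way on each $f_u$. On densities bounded by $e^Q$, the functional $\Phi$ is bounded and continuous in $L^1(\gamma)$. Letting $\eta\to0$, we may thus assume that $f$ is smooth, has bounded derivatives, and is bounded away from zero.

Let $\mathbb P$ be Wiener measure on matrix-valued paths $(X_t)_{t\le1}$, reweighted by $f(X_1)$. Then $X_1\sim f\gamma$. Föllmer's drift
$$v_t=\nabla_x\log\mathbb E_{g\sim\gamma}f(x+\sqrt{1-t}\,g)\big|_{x=X_t}$$
is bounded. By Girsanov's theorem, $\Xi_t=X_t-\int_0^tv_s\,ds$ is a Brownian motion under $\mathbb P$. Itô's formula gives
$$\log f(X_1)=\mathcal M+\tfrac12\mathcal E,\qquad \mathcal M=\int_0^1\langle v_t,d\Xi_t\rangle,\qquad \mathcal E=\int_0^1\|v_t\|_F^2\,dt .$$
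Thus $0\le\mathcal E\le2Q-2\mathcal M$. It follows that $\mathbb E\mathcal M^2=\mathbb E\mathcal E\le2Q$, and hence
$$\mathbb E\mathcal E^2\le8Q^2+16Q.\tag{4}$$

Fix $u$, and set
$$\mathcal E_u=\int_0^1\|v_tu\|_2^2\,dt,\qquad A_u=\int_0^1\langle v_tu,d\Xi_t\,u\rangle+\tfrac12\mathcal E_u .$$
By Girsanov's theorem again, $X_tu$ is a standard Brownian motion under $e^{-A_u}\mathbb P$. So $\mathbb E[e^{-A_u}f_u(X_1u)]=\int f_u\,d\gamma=1$.

By Markov's inequality, $\zeta=\log f_u(X_1u)-A_u$ satisfies $\Pr[\zeta>s]\le e^{-s}$. Together with Itô's isometry, this yields
$$\Phi(f_u)\le\mathbb E(1+\zeta_++|A_u|)^2\le C(1+\mathbb E\mathcal E_u^2).$$

Finally, $\mathcal E_u=u^TSu$, where $S=\int_0^1v_t^Tv_t\,dt$ is positive semidefinite with trace $\mathcal E$. Therefore
$$\mathbb E_u\mathcal E_u^2=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}S^2}{D'(D'+2)}\le\frac{3\mathcal E^2}{D'^2}.$$
Combine this with (4). ∎

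**Proposition C.7.** *Suppose that $r\le D/2$ and that $X$ has density $f\le e^Q$. In the quadratic game,*
$$I(J:Z)\le C\,\frac rn\,(1+Q/D)^2 .$$

*Proof.* The projectors are independent of $J$. The matrix $Y$ depends on them and on $J$ only through $\Pi=\Pi_J$. Hence $I(J:Z)\le I(\Pi:Y)$.

Realize $\Pi$ as the projector onto the span of independent Gaussian vectors $g_1,\dots,g_r$. By independence and symmetry,
$$I(\Pi:Y)\le\sum_iI(g_i:Y\mid g_{<i})\le\sum_iI(g_i:Y\mid g_{\ne i})=r\,I(g_r:Y\mid g_{<r}).\tag{5}$$

Fix $g_{<r}$, and rotate coordinates so that these vectors span the first $r-1$ coordinate directions. The rotation preserves the bound on $f$. Write $X=[X',X'']$, where $X''$ has $D'=D-r+1\ge D/2$ columns. Then
$$Y=X'X'^T+(X''u)(X''u)^T+GG^T,$$
where $u$ is the normalized projection of $g_r$ onto the last $D'$ coordinates. It is uniform and independent of $X$.

Since $g_r$ is independent of $X'$, conditioning on $X'$ can only increase $I(g_r:Y)$. Given $X'$, the density $h$ of $X''$ is at most $e^{Q'}$. Here $Q'=Q+\log_+(1/f'(X'))$, and $f'$ is the density of $X'$. Lemmas C.5 and C.6 bound the conditional information by
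$$\mathbb E_u\,\mathrm{KL}(\nu_{h_u}\|\nu_1)\le\frac Cn(1+Q'/D')^2 .$$
We have $\Pr[f'(X')<e^{-s}]\le e^{-s}$, so $\mathbb E(Q'-Q)^2\le2$. Average over $X'$ and $g_{<r}$, and apply (5). ∎

### C.6 Putting everything together

**Case 1: $\Gamma\le B$.** By (1), $B\ge1/c_0$. Choose
$$D=\lfloor B/3\rfloor\ge B/6,\qquad r=\Big\lceil\frac{2L}{a^2\Gamma}\Big\rceil,\qquad n=\Big\lfloor\frac{a^2D}{\varepsilon_r^2}\Big\rfloor .$$
By (2), $\varepsilon_r\le a$. So $n\ge D$, $\varepsilon_r\le a\sqrt{D/n}$, and
$$\tfrac14a^2D\Gamma\le nL/r\le\tfrac12a^2D\Gamma\le aD^2 .$$
By (1), $r\le1+2c_0^2R/a^2$. For small $c_0$ this is at most both $aD$ and $2/P$. Thus (3) holds, and the protocol wins the quadratic game.

Lemma C.2 and Proposition C.7 give
$$\frac L2\le C\frac rn\Big(1+\frac Kd\Big)^2,\qquad\text{so}\qquad 1+\frac Kd\ge c\sqrt{B\Gamma}.$$
Since $\sqrt{B\Gamma}\ge1/c_0$, the additive $1$ can be absorbed. Hence $K\ge c\,d\sqrt{B\Gamma}$, which is the required bound when $\Gamma\le B$.

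**Case 2: $\Gamma>B$.** By (1), $\Gamma\ge1/c_0$. Choose
$$D=\lfloor\min\{d/3,\Gamma/142^2\}\rfloor,\qquad r=\lceil144L/D\rceil .$$
Then $D\ge D_0$ and $71\sqrt{D/\Gamma}\le1/2$. We claim that $144L/D\le\min\{D,R\}$.

- If $d/3\le\Gamma/142^2$, then $D\ge d/4\ge R/4$, and (1) gives $144L/D\le R/4$.
- Otherwise $D\ge\Gamma/C_2\ge R/C_2$, with $C_2=2\cdot142^2$. For small $c_0$, (1) gives $144L/D\le144C_2c_0^2R\le R/C_2$.

Therefore $r\le\min\{D,2R\}$. Proposition C.3 yields $K\ge c\,d\sqrt{\Gamma\min\{\Gamma,d\}}$, which is the required bound when $\Gamma>B$.

**Small dimensions.** If $d<d_0$, then $K_\star\le d^2/\varepsilon=O(1/\varepsilon)$. By the mixing argument of Section C.1, pure inputs can be handled to accuracy $\varepsilon_1=\varepsilon\sqrt{2/P}\le\varepsilon\sqrt{d_0}$.

Let $U_\pm$ rotate the plane spanned by $|1\rangle,|2\rangle$ through the angles $\pm2\varepsilon_1$. For $\sigma=|1\rangle\langle1|$ and $O=(|1\rangle\langle2|+|2\rangle\langle1|)/2$, the two expectations are $\pm\frac12\sin(4\varepsilon_1)$. For small $c_0$ they differ by more than $2\varepsilon_1$, so the protocol distinguishes $U_+$ from $U_-$.

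Corresponding queries to the two unitaries differ by at most $4\varepsilon_1$ in norm. The purified final states therefore differ by at most $4K\varepsilon_1$, which forces $K=\Omega(1/\varepsilon)$. This proves Theorem 2.4. ∎
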